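# The Order of the Working Set Can Make Dual Coordinate Descent for Structural SVMs Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual coordinate descent (DCD) algorithms of Chang and Yih (2013) train a Structural SVM by alternating loss-augmented inference with sweeps over a shuffled working set. We ask how much the order of a sweep matters, and give upper bounds that depend on neither the number of structures nor the number of features.

Let $\delta$ be the tolerance for adding a structure. In any order, the dual error after $T$ iterations is $O(\delta+1/\log T)$. For $\delta\le T^{-4}$ this is tight: on a single training example, DCD-Light with three orders used in rotation can leave error $\Omega(1/\log T)$. If zero variables are not deleted, sweeping alternately forwards and backwards is enough.

One fixed order behaves differently. If DCD-Light deletes zero variables and updates the structure accepted from inference first, its error is $O(\delta+T^{-1/3})$. It then adds $O(\delta^{-3/2})$ structures, improving the known $O(\delta^{-2})$. For $\delta=0$, oldest-first order can leave error $\Omega(T^{-1/2})$. The exact exponent for fixed orders remains open.

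## 1 Introduction

A structured prediction problem has too many outputs to list, so a dual solver keeps a small *working set* of them and uses inference to enlarge it. In DCD-Light and DCD-SSVM (Chang and Yih, 2013), each inference call is followed by one round of coordinate updates over this set. The newest member goes first and the others are shuffled.

The shuffle looks like a detail. The published convergence statements do not refer to it, and on a fixed set of coordinates a bad order costs a factor polynomial in their number. A working set, however, is not fixed. The algorithm adds coordinates as it runs, and each addition can make later sweeps *less* productive. If $m$ projections carry the weight vector along a circular arc of radius $\rho$, they gain only about $\rho^2/m$ in the objective. When inference keeps refining such an arc, the total gain over $T$ iterations is about $\rho^2\log T$.

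In this paper, we show that this can happen from the usual start at zero, and we identify a condition that prevents it. Our contributions are the following.

1. We determine the worst-case rate over all orders. For sufficiently small $\delta$, reaching dual error $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ iterations. Periodic orders attain this, for DCD-Light and for DCD-SSVM with any fixed number of inference-free passes.
2. We prove that a fixed order takes $O(1/\epsilon^3)$ iterations for every $\delta$ below a small multiple of $\epsilon$. This is for DCD-Light, with zero variables deleted and the accepted structure updated first.
3. We show that the oldest-first order can need $\Omega(1/\epsilon^2)$ iterations when $\delta=0$.

Sec. 2 gives the notation and reviews earlier work. Sec. 3 proves the upper bounds, Sec. 4 constructs the hard instances, and Sec. 5 concludes.

## 2 Background and Related Work

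There are $l$ training examples. An index $j=(i,\mathbf y)$ names an example and one of its structures. It has a loss $\Delta_j\in[0,\Delta]$ and a feature difference $\Phi_j=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf y)$ with $\|\Phi_j\|\le R$. Both vanish for the correct structure.

### 2.1 The L2-Loss Structural SVM

The primal objective is
$$P(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\sum_i\Big(\max_{j=(i,\mathbf y)}\big[\Delta_j-\mathbf w^T\Phi_j\big]\Big)^2 .$$
Let $\mathbf a_j=(\Phi_j,\mathbf e_i/\sqrt{2C})$, so that $1/(2C)\le\|\mathbf a_j\|^2\le Q^2:=R^2+1/(2C)$. The dual problem is
$$\min_{\alpha\ge0}F(\alpha)=\tfrac12\|\mathbf v\|^2-\sum_j\Delta_j\alpha_j,\qquad \mathbf v=\sum_j\alpha_j\mathbf a_j .$$
The first block of $\mathbf v$ is the weight vector $\mathbf w$, and $F^*=-P^*$.

The *violation* of $j$ is $V_j=\Delta_j-\mathbf a_j^T\mathbf v=-\partial F/\partial\alpha_j$. We call $j$ *tight* if $V_j=0$. An *update* adds
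$$d_j=\max\{V_j/\|\mathbf a_j\|^2,\,-\alpha_j\}$$
to $\alpha_j$, as in the method of Hildreth (1957). It leaves $V_j\le0$ and lowers $F$ by at least $\frac12d_j^2\|\mathbf a_j\|^2$. Unless it is clipped at zero, it projects $\mathbf v$ onto the hyperplane $V_j=0$.

### 2.2 DCD-Light and DCD-SSVM

Both algorithms start with $\alpha=0$ and empty working sets. A *sweep* updates each member of one working set once. An iteration has two parts:

1. Make $r$ passes over the examples, with one sweep per example and no inference.
2. For each example, call inference to find a most violated structure. *Accept* it into the working set if its violation is at least $\delta\ge0$. Then sweep.

DCD-Light is the case $r=0$. The examples may be taken in any order. We write $h_t=F-F^*$ for the error after iteration $t$, which is nonincreasing in $t$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $l,C,R,\Delta$ and $r$.

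**The leader.** The structure most recently accepted for an example, if still in its working set, is its *leader* and is updated first. One could instead read the original pseudocode as promoting a structure only when it is new to the set. Of our results, only Theorem 2 depends on the difference.

**Pruning.** The implementation of Chang and Yih deletes a structure when an update leaves its variable at zero, while their pseudocode does not. We call this deletion *pruning* and state where it is used.

**Earlier analyses.** Chang and Yih bound the number of additions by $O(\delta^{-2})$, following Joachims et al. (2009). They combine this with linear convergence on a frozen working set (Luo and Tseng, 1993; Wang and Lin, 2014) to state an $O(\epsilon^{-2}\log(1/\epsilon))$ iteration bound for DCD-SSVM. The constants in such linear rates depend on the geometry of the instance. Frank-Wolfe methods for the L1 loss need $O(1/\epsilon)$ inference calls regardless of that geometry (Lacoste-Julien et al., 2013), but they use a different update.

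**Order in coordinate descent.** On a fixed set of coordinates, cyclic orders were analyzed by Beck and Tetruashvili (2013) and Sun and Ye (2021), and for SVM duals by Gladin and Ibodova (2026). The proof of our Theorem 1 is the standard cyclic argument, applied to a growing set. Theorem 4 uses the Gram matrix of Sun and Ye.

Turning a vector almost without loss through many projections is the Zeno effect (Misra and Sudarshan, 1977), which Kopecká and Müller (2014) also use. To our knowledge, it has not been shown before that an algorithm's own inference calls can sustain this effect, or that a fixed order limits it.

## 3 Convergence Analysis

We first reduce the error to the distance that $\mathbf v$ travels. The *excursion* of a sweep is the largest distance of $\mathbf v$ from its position at the start of that sweep. Let $D_t$ be the sum of the excursions of the $l$ sweeps in part 2 of iteration $t$.

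**Lemma 1.** *Let $A=4Cl\Delta$. Every iterate and every dual optimum has $\|\alpha\|_1\le A$. Also $h_0\le Cl\Delta^2$, and*
$$h_t\le A(\delta+5QD_t).$$

*Proof.* If $F(\alpha)\le0$, then $\|\alpha\|_1^2/(4Cl)\le\frac12\|\mathbf v\|^2\le\Delta\|\alpha\|_1$. Moreover, $h_0=P^*\le P(0)\le Cl\Delta^2$.

Any two positions of $\mathbf v$ in part 2 are within $2D_t$ of each other. A structure that ends the iteration with $\alpha_j>0$ was tight after its last update, so it ends with $V_j\ge-2QD_t$.

At an inference call, the largest violation is either below $\delta$ or is removed during the following sweep. In the latter case it is at most $QD_t$. Hence all structures end the iteration with $V_j\le\delta+3QD_t$. Convexity gives $h_t\le\sum_j(\alpha_j^*-\alpha_j)V_j$, and the claim follows. ∎

An accepted structure with violation $V$ is updated first, so it lowers $F$ by at least $V^2/(2Q^2)$. For $\delta>0$, therefore,
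$$\text{at most } 2Q^2h_t/\delta^2\text{ structures are accepted after iteration }t.\tag{1}$$

### 3.1 Arbitrary Orders

**Theorem 1.** *For any $r$, any orders, and with or without pruning, all $T\ge2$ satisfy*
$$h_T=O\Big(\delta+\min\Big\{\frac1{\log T},\frac1{\delta^2T}\Big\}\Big).$$

*Proof.* Assume $h_T>2A\delta$, since otherwise there is nothing to prove. Part 2 of iteration $t$ makes $n_t$ updates, where $1\le n_t\lesssim\min\{t,\delta^{-2}\}$ by (1). Cauchy-Schwarz gives $D_t^2\le2n_t(h_{t-1}-h_t)$. By Lemma 1,
$$h_t^2\lesssim n_t(h_{t-1}-h_t)\qquad(t\le T).$$
If $h_{t-1}\le2h_t$, this yields $1/h_t-1/h_{t-1}\gtrsim1/n_t$. Otherwise $1/h_t-1/h_{t-1}\ge1/h_0\gtrsim1$. Summing over $t$ gives $1/h_T\gtrsim\max\{\log T,\delta^2T\}$. ∎

### 3.2 Fixed Orders

We say that the order is *fixed* if each structure receives a place in a list when it enters a working set, and keeps that place until it is deleted. A sweep updates the leader and then follows the list, skipping the leader. Oldest-first, newest-first and lexicographic orders are all fixed.

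The idea of the next proof is that, in a fixed order, the displacement seen by a given structure telescopes across sweeps. Inference nearly determines the sign of the terms. Together these facts bound the total absolute value of the terms.

**Theorem 2.** *Run DCD-Light with pruning and a fixed order, with $0\le\delta\le1$. Then*
$$h_T=O(\delta+T^{-1/3}).$$
*If $\delta>0$, only $O(\delta^{-3/2})$ structures are ever accepted.*

*Proof.* Consider iterations $T+1,\dots,2T$. Put $H=h_T$, and let $n\le2lT$ be one more than the number of acceptances before iteration $2T$, capped at $2lT$. Up to a constant factor, $n$ bounds the number of acceptances through iteration $2T$.

Fix an example. For its sweep in iteration $t$, let $\eta_t$ be the decrease of $F$ and $L_t$ the excursion. Then $\sum_t\eta_t\le H$ and $\sum_t\sqrt{\eta_t}\le\sqrt{TH}$. Because an accepted structure leads the sweep, every violation for this example at the start of the sweep is at most
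$$\nu_t=\delta+Q\sqrt{2\eta_t}.$$
For each member $j$, let $\mathbf p_j^t$ be the displacement of $\mathbf v$ from the start of the sweep to just after $j$ is updated. Set $g_j^t=\mathbf a_j^T\mathbf p_j^t$ and $G_t=\sum_j|g_j^t|$.

*Step 1: the excursion is controlled by $G_t$.* Updating $j$ changes the squared displacement by $2d_jg_j^t-d_j^2\|\mathbf a_j\|^2$. We have $\sum_jd_j^2\le4C\eta_t$ and $|g_j^t|\le QL_t$. Therefore
$$L_t^2\le2\sum_j|d_j||g_j^t|\le2\sqrt{4C\eta_t}\,\sqrt{QL_tG_t},$$
that is,
$$L_t^3\lesssim\eta_tG_t.\tag{2}$$

*Step 2: the sum of the $G_t$ is small.* A *spell* of $j$ is a maximal run of consecutive sweeps in our window during which $j$ is a member but not the leader. Every spell can be charged to the acceptance that replaced $j$ as leader. So there are $O(n)$ spells in all.

Fix one spell. Let $\mathbf U_j=\sum_k\alpha_k\mathbf a_k$, summed over the members at or before $j$ in the list. Structures enter and leave the list with zero variable, so $\mathbf U_j$ changes only through updates. Also $\|\mathbf U_j\|\le AQ$.

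The vector $\mathbf p_j^t$ is the change in $\mathbf U_j$ during the sweep, plus the leader's step if the leader is listed after $j$. That step has length at most $\sqrt{2\eta_t}$. Telescoping over the spell gives
$$\Big|\sum_tg_j^t\Big|\le2AQ^2+Q\sqrt{2TH}.$$

In every sweep of the spell except possibly the last, $j$ is not pruned, so it is tight after its update. Then $g_j^t$ equals the violation of $j$ at the start of the sweep, and hence $g_j^t\le\nu_t$. In the last sweep, $|g_j^t|\le2AQ^2$. Using $|g|=2\max(g,0)-g$, we obtain
$$\sum_t|g_j^t|\lesssim1+\delta T+\sqrt{TH}.$$
The leaders contribute only $O(\sum_t\sqrt{\eta_t})$ to $\sum_tG_t$. Thus
$$\sum_tG_t\lesssim n\,(1+\delta T+\sqrt{TH}).\tag{3}$$

*Step 3: a recurrence.* By (2) and Hölder's inequality, $\sum_tL_t\lesssim(TH\sum_tG_t)^{1/3}$. Sum this over the examples, and average Lemma 1 over the window. With (3), we get
$$h_{2T}\lesssim\delta+\Big(\frac{Hn\,(1+\delta T+\sqrt{TH})}{T^2}\Big)^{1/3}.$$
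Suppose that
$$n\delta\lesssim T^{1/3}.\tag{4}$$
Together with $n\le2lT$, this gives
$$h_{2T}\lesssim\delta+H^{1/3}(T^{-1/3})^{2/3}+H^{1/2}(T^{-1/3})^{1/2}.$$
By Young's inequality,
$$h_{2T}\le\tfrac14h_T+O(\delta+T^{-1/3}).$$
Induction over powers of two, and monotonicity between them, give $h_T=O(\delta+T^{-1/3})$ for as long as (4) holds.

*Step 4: condition (4) always holds.* For $T\le\delta^{-3/2}$ it follows from $n\le2lT$. This settles the case $\delta=0$.

For $\delta>0$, the error at iteration $T_0=\lfloor\delta^{-3/2}\rfloor$ is therefore $O(\sqrt\delta)$. By (1), the total number of acceptances is at most $lT_0+O(\sqrt\delta/\delta^2)=O(\delta^{-3/2})$. For $T>\delta^{-3/2}$ we conclude that $n\delta\lesssim\delta^{-1/2}\le T^{1/3}$. ∎

## 4 Hard Instances

Both constructions have one training example, so the order of the examples plays no role. In both, every inference call returns a structure that is not yet in the working set.

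### 4.1 Periodic Orders

By using $q$ orders *in rotation*, we mean that $q$ orderings of the structures are chosen in advance, and successive sweeps cycle through them. The leader is still updated first.

**Theorem 3.** *Consider either of the following settings.*

*(a) Any $r\ge0$ and $q=2r+3$ orders in rotation, with or without pruning.*

*(b) DCD-Light without pruning, and $q=2$ orders in rotation, each the reverse of the other.*

*For every sufficiently large $T$, there are orders of this kind and an instance with $l=1$, $C=(q+1)/2$, $R^2\le2$, $\Delta\le q+4$ and $T+1$ structures such that, for all $\delta\le T^{-4}$,*
$$h_T=\Omega(1/\log T)\qquad\text{and}\qquad P(\mathbf w_T)-P^*=\Omega(1/\log T).$$
*The instance has $q+1$ features if ties in inference are resolved suitably. With $O(T)$ features, every inference call can be given a unique answer.*

*Proof.* Put $\rho=c/\log T$ for a small constant $c$, and $\kappa=2T^{-4}$.

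**The structures.** Work in $\mathbb R^{q+2}$ with basis $\mathbf e_0,\dots,\mathbf e_{q+1}$, and let $\mathbf u=\mathbf e_0+\dots+\mathbf e_q$. Any vectors with $\mathbf a_j^T\mathbf u=1$ and losses $\Delta_j\ge0$ define an instance. To see this, take $\Phi_j=\mathbf a_j-\mathbf u/(q+1)\in\mathbf u^\perp$, and note that $\mathbf a_j^T\mathbf a_k=\Phi_j^T\Phi_k+1/(2C)$. The correct structure is never violated and will never be returned.

Set
$$\mathbf o=2\mathbf e_0+\sum_{i=1}^q(3+i)\mathbf e_i+\mathbf e_{q+1},\qquad\mathbf z=\mathbf v-\mathbf o .$$
We specify a structure by a vector $\mathbf a$ and a level $\beta$. Its loss is $\mathbf a^T\mathbf o+\beta$, so its violation is $\beta-\mathbf a^T\mathbf z$.

| Structure | $\mathbf a$ | $\beta$ |
|---|---|---|
| anchors $E_i$, $1\le i\le q$ | $\mathbf e_i$ | $0$ |
| anchors $H_\pm$ | $\mathbf e_0\pm\mathbf e_{q+1}$ | $-\rho$ |
| caps $S,S'$ | $\mathbf e_0$ | $0$ |
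| rung of fan $i$ at angle $\theta$ | $\dfrac{\cos\theta\,\mathbf e_0+\sin\theta\,\mathbf e_i}{\cos\theta+\sin\theta}$ | $\kappa$ |

The anchors are mutually orthogonal. Making all of them tight sets $\mathbf z=-\rho\mathbf e_0$.

Each fan receives its rungs at the angles
$$\tfrac\pi2\cdot\big(\tfrac12;\ \tfrac14,\tfrac34;\ \tfrac18,\tfrac38,\tfrac58,\tfrac78;\ \dots\big),$$
in this order. After $m$ rungs, consider the gaps into which they cut $[0,\pi/2]$. These gaps are nondecreasing in $\theta$, and each lies between $\pi/(4m+4)$ and $\pi/(m+1)$.

**The orders and the schedule.** Fan indices are taken modulo $q$. Sweep $k$ visits, in turn:

1. the cap $S'$;
2. all fans other than $k$ and $k+1$, in some order chosen in advance;
3. fan $k$ by increasing angle (the *descent*);
4. the anchors;
5. fan $k+1$ by decreasing angle (the *ascent*);
6. the cap $S$.

In case (b), we use this order for even $k$ and its reverse for odd $k$. The reverse has the same form, with the caps exchanged.

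The first $q+4$ inference calls will return $E_q,\dots,E_1,H_+,H_-,S,S'$. Number the sweeps so that sweep 1 immediately follows the next call. From then on, the call preceding sweep $k$ will return the next rung of fan $k+r+2$ in case (a), and of fan $k+1$ in case (b). Since $r+1$ is coprime to $q$, the fans receive rungs in turn. The instance consists of the first $T$ scheduled structures and the correct one.

**Start-up.** At $\mathbf v=0$, the violations of $E_i,H_+,S,H_-$ are $3+i$, $3-\rho$, $2$ and $1-\rho$. By orthogonality, each anchor stays tight from its first update until a cap is added.

Once $H_+$ is added, the caps have violation $(1+\rho)/2<1-\rho$, so $H_-$ comes next. After that $\mathbf z=-\rho\mathbf e_0$, and the caps have violation $\rho$. While $S$ leads, each sweep adds $\rho$ to its variable, and $H_\pm$ then restore $\mathbf z=-\rho\mathbf e_0$. Hence $S'$ can be returned next. Its sweeps end with $S$, at $\mathbf z=0$.

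No rung is returned during start-up. The violation of a rung in fan $i$ is $\kappa$ plus a convex combination of those of $S$ and $E_i$. These two differ by at least $\rho$, and both weights are $\Omega(1/T)$.

At the end of start-up, each cap has variable at least $\rho$. Each anchor has variable at least $\frac12-O(\rho)$.

**Inference follows the schedule.** Call a rung *active* from the first sweep in which its fan is ascended and it is not the leader. We show by induction that no update of an anchor, a cap or an active rung is clipped. Assume this has held so far.

In sweep $k-1$, the anchors set $\mathbf z=-\rho\mathbf e_0$. The ascent then changes only $z_0$ and $z_k$, and the final cap sets $z_0=0$. Thus sweep $k$ starts at exactly
$$\mathbf z=z_k\mathbf e_k.\tag{5}$$
Here $z_k=0$ if fan $k$ has no active rung. Otherwise $z_k\ge\rho/3$, by the analysis of that ascent below.

At the point (5), every rung outside fan $k$ has violation exactly $\kappa$, and no structure has more. The scheduled rung is therefore a valid answer, and it is accepted.

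While this rung leads, each sweep starts at a point (5) belonging to another fan. Its steps are thus positive and of order $\kappa$. In case (a), it becomes active in the first sweep that it does not lead. In case (b), it is visited once more before becoming active, during a descent.

**Ideal sweeps.** First set $\kappa=0$ and ignore inactive rungs. In the plane of fan $i$, let
$$\mathbf t(\theta)=-\sin\theta\,\mathbf e_0+\cos\theta\,\mathbf e_i .$$
The hyperplane at angle $\theta'$ meets this plane in the line spanned by $\mathbf t(\theta')$. The caps correspond to angle $0$, and $E_i$ to angle $\pi/2$. Projection sends $\sigma\mathbf t(\theta)$ to $\sigma\cos(\theta-\theta')\mathbf t(\theta')$ and changes the variable by
$$\sigma\sin(\theta-\theta')/\|\mathbf a\|.\tag{6}$$

An ascent starts at $\rho\,\mathbf t(\pi/2)$ and multiplies the radius by the cosines of all the gaps. With at least one active rung, this product is at least $\cos^2(\pi/4)=\frac12$, because splitting a gap increases it. The next sweep descends through the same active rungs. The fans in item 2 of the order take zero steps. We now follow each kind of variable.

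- *Rungs.* Consider a rung with gap $\gamma$ on its larger-angle side and gap $\gamma'\le\gamma$ on the other. The ascent reaches it with some radius $\sigma\ge\rho/2$ and adds $\sigma\sin\gamma/\|\mathbf a\|$. The descent reaches it with radius at most $\sigma\cos\gamma$. Its net gain over the two visits is at least
$$\sigma\sin\gamma\,(1-\cos\gamma)/\|\mathbf a\|=\Omega(\rho T^{-3}).\tag{7}$$
- *Caps.* They take only nonnegative steps.
- *Anchors.* In iteration $t$, all gaps are $O(1/t)$. By (6), the anchor $E_k$ loses $O(\rho/t)$ in the sweep that descends fan $k$. Each of $H_\pm$ loses
$$\tfrac\rho2\Big(1-\prod_\gamma\cos^2\gamma\Big)\le\tfrac\rho2\sum_\gamma\gamma^2=O(\rho/t).$$
The total loss of any anchor is $O(\rho\log T)$, which is below $1/8$ if $c$ is small.

**Actual sweeps.** The anchors reset the actual point and the ideal point to the same position in every sweep. Between resets, the two stay within $O(\kappa)$ of each other, for the following reasons.

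All rung hyperplanes are their ideal versions translated by $\kappa\mathbf u$. Consecutive projections onto them therefore do not increase the distance between $\mathbf z-\kappa\mathbf u$ and the ideal point. A cap changes this distance by $O(\kappa)$, and so does the leader.

The one remaining visit is to the inactive rung in case (b). Its variable is $O(\kappa)$. Its violation is at most $O(\kappa)$, since the ideal descent reaches it from a smaller angle. Its step is therefore $O(\kappa)$ as well, whether or not it is clipped.

Consequently, each step of an anchor, cap or active rung is within $O(\kappa)$ of its ideal value. In particular, $z_k\ge\rho/3$ in (5) when fan $k$ has an active rung.

An active rung begins with an ascent and is visited $q$ times per rotation. Its errors are thus dominated by (7), and its variable stays positive. The total error for a cap or an anchor is $O(\kappa T)=o(\rho)$. So the caps stay positive and the anchors stay above $1/4$. This completes the induction. In case (a), no variable ever returns to zero, so pruning has no effect.

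**The error.** After iteration $T$, subtract $1/4$ from the variables of both $H_+$ and $H_-$, and add $1/2$ to that of $S$. This keeps $\alpha\ge0$, leaves $\mathbf v$ unchanged, and lowers $F$ by $\rho/2$. Hence $h_T\ge\rho/2$.

For the primal objective, a cap is tight at the point (5). The hinge at $\mathbf w_T$ is therefore at least $\|\alpha\|_1/(2C)$, and
$$P(\mathbf w_T)\ge\tfrac12\|\mathbf v\|^2\ge\tfrac12\|\mathbf o\|^2+\tfrac43\rho .$$
No structure is violated at $\mathbf v=\mathbf o+\kappa\mathbf u$. This gives $P^*\le\frac12\|\mathbf o\|^2+O(\kappa)$, as required.

**Removing ties.** Number the structures $1,\dots,T$ in schedule order. Take new orthonormal feature directions $\mathbf f_1,\dots,\mathbf f_{T+1}$, and append to structure $j$ the vector
$$\sqrt\zeta\,\big(M^{j/2}\mathbf f_j-M^{(j+1)/2}\mathbf f_{j+1}\big).$$
For fixed $M$ and the prescribed schedule, the iterates are continuous in $\zeta$. All strict inequalities above therefore survive for small $\zeta$.

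With $\alpha_0=\alpha_{T+1}=0$, the new features add
$$\zeta M^j(\alpha_{j-1}-\alpha_j)+\zeta M^{j+1}(\alpha_{j+1}-\alpha_j)$$
to $V_j$. At call $t$, this term is $\zeta M^t\alpha_{t-1}$ for $j=t$. It is zero for $j>t$, and at most $O(\zeta M^{t-1})$ for $j<t$. The previous leader has $\alpha_{t-1}=\Omega(\kappa)$.

The two caps have identical violations apart from this term. For tied rungs, the remaining part of the violation depends only on coordinates that vanished in (5). Those coordinates were last set by anchors or caps with index at most $t-2$, so they are now $O(\zeta M^{t-1})$.

Choose $M$ large and then $\zeta$ small. The scheduled structure is then the unique maximizer at every call. ∎

**Corollary 1.** *Consider DCD-Light, with or without pruning, on the instances with $l=1$, $C=2$, $R^2\le2$ and $\Delta\le7$. Let $T^*$ be the worst-case number of iterations needed to reach dual error $\epsilon$, over these instances and all sweep orders. There is a constant $c_0>0$ such that, for all small $\epsilon$ and $0\le\delta\le c_0\epsilon$,*
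$$\log T^*=\Theta\big(\min\{1/\epsilon,\ \log(1/\delta)\}\big).$$

*Proof.* Theorem 1 gives $T^*\le\min\{e^{O(1/\epsilon)},O(1/(\delta^2\epsilon))\}$. For the lower bound, apply Theorem 3(a) with $r=0$ and $T=\lfloor\min\{e^{c_1/\epsilon},\delta^{-1/4}\}\rfloor$, where $c_1$ is a small constant. ∎

Exponential slowness thus requires an exponentially small tolerance, and it can occur once the tolerance is that small. Theorem 3(a) also shows that the $O(\epsilon^{-2}\log(1/\epsilon))$ bound for DCD-SSVM cannot hold for all orders and all small $\delta$ with a constant depending only on $l,C,R,\Delta$ and $r$.

### 4.2 Oldest-First Order

The most obvious way to drop the shuffle is to follow the order of insertion. This already misses the $O(1/T)$ rate on a very simple problem.

**Theorem 4.** *Take one example with $B\ge224T$ incorrect labels, with $\Phi_j=\mathbf e_j/\sqrt2$, $\Delta_j=1$ and $C=1/2$. With $\delta=0$ and oldest-first order, DCD-Light has $h_T\ge1/(896\sqrt T)$, with or without pruning.*

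*Proof.* Let $b=1-\sum_j\alpha_j$. Then
$$V_j=b-\tfrac12\alpha_j,\qquad F=-\tfrac12+\tfrac12b^2+\tfrac14\sum_j\alpha_j^2 .$$
An update replaces $(\alpha_j,b)$ by $\big(\frac23(\alpha_j+b),\frac13(\alpha_j+b)\big)$. So $b$ and all used variables stay positive, and inference always returns an unused label. Numbering the labels by insertion, sweep $t$ visits $t,1,2,\dots,t-1$.

Interpret $(\alpha,b)$ as the law of a particle that is either at a label or in transit. When label $j$ is visited, a particle at $j$ or in transit ends at $j$ with probability $2/3$. Otherwise it ends in transit.

The particle lands on label 1 in the first sweep with probability $2/3$. In each later sweep $t$, it advances by an independent geometric variable $X_t$ with mean $1/2$ and variance $3/4$, provided that it does not pass label $t-1$. It never does so if
$$X_2+\dots+X_t<t-1\qquad\text{for all }t\ge2 .$$

The ballot theorem (Takács, 1967) states that independent, identically distributed nonnegative integer variables of mean $\mu<1$ have $n$-th partial sum below $n$ for all $n\ge1$ with probability $1-\mu$. The event above therefore has probability $1/2$.

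By Chebyshev's inequality, $X_2+\dots+X_T$ is within $3\sqrt T$ of its mean except with probability at most $1/12$. So some set of at most $7\sqrt T$ labels carries mass at least $\frac23(\frac12-\frac1{12})>\frac14$. It follows that $\sum_j\alpha_j^2\ge1/(112\sqrt T)$.

The choice $\alpha_j=1/B$ gives $F^*\le-\frac12+1/(4B)$, which proves the claim. ∎

## 5 Conclusion

The order of a working-set sweep can separate polynomial from exponential convergence. Over all orders, and for small tolerance, the worst-case rate of DCD is $\Theta(1/\log T)$. One example and a short rotation of orders suffice to attain it. DCD-Light with a fixed order, pruning and the accepted structure first converges at rate $O(\delta+T^{-1/3})$, however many structures or features there are.

Several cases remain open. For fixed orders and $\delta=0$, we have only placed the worst-case rate between $T^{-1/2}$ and $T^{-1/3}$. We do not know whether Theorem 2 survives inference-free passes, the retention of zero variables, or not promoting an accepted structure that is already in the working set. Finally, our lower bounds concern particular orders, and do not imply that uniform shuffling is slow.
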